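# Doppler Tomography from a Ridge Function Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Doppler measurement along a line records the distribution of the velocity component parallel to that line. We determine all pairs of smooth, compactly supported vector fields on $\mathbb R^d$, $d\ge3$, which have the same distributions along every line. Two such fields differ only by reflections in ellipsoidal shells. In the plane the same answer holds outside an explicit degenerate class. Our starting point is the description, due to Dziedziul, Kryzhevich and Wieczyński, of products of ridge functions with a common direction.

## 1. Introduction

In Doppler tomography, the *spectrum* of a field $v\in C_c^\infty(\mathbb R^d,\mathbb R^d)$ along the line $\{x+s\theta\}$, $|\theta|=1$, is the image of Lebesgue measure under $s\mapsto\langle v(x+s\theta),\theta\rangle$. It shows which velocities occur on the line, but not where they occur. We write $v_+\sim v_-$ if two fields have the same spectra, that is, if

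$$\int_{\mathbb R} g(\langle v_+(x+s\theta),\theta\rangle)\,ds=\int_{\mathbb R} g(\langle v_-(x+s\theta),\theta\rangle)\,ds \tag{1.1}$$

for all lines and all continuous $g$ with $g(0)=0$.

This model, and with it the question of how far the spectra determine the field, goes back to Sparr, Stråhlén, Lindström and Persson [13]; see also the survey [11]. The first moment, $g(s)=s$, determines exactly the solenoidal part of $v$. Andersson [1] showed that the higher moments give a system of nonlinear differential equations for the potential part. Lionheart [6] gave a procedure for recovering a purely potential field, up to sign, from the second moment. He also pointed out that knowing the solenoidal part does not reduce the general case to this one. Full recovery is possible from integrals weighted by position along the line [8], but these are different data. To our knowledge, the relation $\sim$ has not been described in any dimension $d\geq2$.

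Some ambiguity is unavoidable, since a radial flow and its negative have the same spectra. We generalize this example as follows. Call a field $K(x)=Bx+b$ *rigid* if $B^\top=-B$.

**Definition 1.1.** A *shell* is a set $\{r_1<q<r_2\}$, where $0\le r_1<r_2<\infty$ and $q(x)=\langle Q(x-c),x-c\rangle$ with $Q$ positive definite. Fields $v_\pm$ are *mirror images* on the shell if there are rigid fields $K_r$ and numbers $a(r)$ such that, on the shell,

$$v_\pm(x)=K_{q(x)}(x)\pm a(q(x))\,\nabla q(x). \tag{1.2}$$

**Theorem 1.1.** *Let $d\ge3$ and $v_\pm\in C_c^\infty(\mathbb R^d,\mathbb R^d)$. Then $v_+\sim v_-$ if and only if every connected component of $\{v_+\ne v_-\}$ is a shell on which $v_+$ and $v_-$ are mirror images.*

No genericity, analyticity or smallness is assumed. To state the planar result, put

$$u=(v_2,-v_1),\qquad \omega=\operatorname{div}u=\partial_1v_2-\partial_2v_1,\qquad J=\det Du=\det Dv .$$

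An *affine patch* of $v$ is a nonempty connected open set on which $\nabla\omega$ and $J-\langle u,\nabla\omega\rangle$ are both constant.

**Theorem 1.2.** *The same equivalence holds for $d=2$, provided that the convex hull of $\operatorname{supp}v_+$ contains no affine patch of $v_+$.*

The first part of the paper concerns the plane. There the spectra are the integrals, over the graph of $u$, of the functions studied in [3]. This turns (1.1) into an identity between two families of straight rays. We show that, away from affine patches, the rays form doubly ruled surfaces. In the second part we apply this to all plane sections of a field in $\mathbb R^3$, where affine patches can be analysed completely.

# Ridge functions and planar fields

## 2. Preliminaries

Consider the space

$$\mathcal M=\operatorname{span}\{g_1(\langle w,x\rangle)\,g_2(\langle w,y\rangle):\ w\in\mathbb R^2,\ g_1,g_2\in C(\mathbb R)\}.$$

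Using the theory of Lin and Pinkus [5], it is shown in [3, Theorem 3.1 and Corollary 4.3] that $\mathcal M$ is not dense in $C(\mathbb R^4)$. Its closure is generated by the ridge functions with directions in the cone $\{(\alpha w,\beta w)\}$. This cone is swept out by planes in two ways. Fixing $w$ gives the Doppler data, while fixing $\alpha:\beta$ gives functions of $x+ty$. The next lemma passes from one family to the other.

**Lemma 2.1.** *Let $d=2$ and $v_+\sim v_-$. For every $t$, the maps $I+tu_+$ and $I+tu_-$ carry Lebesgue measure to the same measure.*

*Proof.* Let $B$ be a disc containing both supports. If $w=(\theta_2,-\theta_1)$, then $\langle w,u\rangle=\langle v,\theta\rangle$. Integrating (1.1) over the lines orthogonal to $w$ gives

$$\int_B k(x,u_+(x))\,dx=\int_B k(x,u_-(x))\,dx,\qquad k\in\mathcal M.$$

The real and imaginary parts of $e^{i\langle w,x+ty\rangle}$ belong to $\mathcal M$. Hence the two images of Lebesgue measure on $B$ have the same Fourier transform. Outside $B$ both maps are the identity. ∎

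From now on we assume $v_+\sim v_-$, except when proving sufficiency. Fix $t_0>0$ with $t_0\sup\|Dv_\pm\|<1$, and let $\mathcal T=(-t_0,t_0)\times\mathbb R^2$. The segments $t\mapsto(t,x+tu_\pm(x))$ are called *$\pm$-rays*. Each of the two families foliates $\mathcal T$. Denote the tangent fields by $X_\pm=\partial_t+\langle U_\pm,\nabla\rangle$.

By Lemma 2.1, the Jacobians $\det(I+tDu_\pm)=1+t(\omega_\pm+tJ_\pm)$ agree at points with the same image. Hence there is one smooth function $G$ on $\mathcal T$ such that

$$G(t,x+tu_\pm(x))=\omega_\pm(x)+tJ_\pm(x)\qquad\text{for both signs.} \tag{2.1}$$

Thus the graph of $G$ is a hypersurface in $\mathbb R^4$ with two foliations by straight segments. By (2.1), a point $x$ lies in an affine patch of $v_+$, or equivalently of $v_-$, if and only if $G$ is affine near $(0,x)$. Let $A$ be the set of these points.

Taking $t=0$ gives $\omega_+=\omega_-$. In any dimension, the tangential parts of $v_\pm$ on an affine subspace again have the same spectra. Applying this to all planes, we obtain for every $d\geq 2$

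$$v_\pm=m\pm\nabla\varphi,\qquad \varphi\in C_c^\infty(\mathbb R^d).$$

Return to $d=2$, and put

$$h=\tfrac12(u_+-u_-)=(\partial_2\varphi,-\partial_1\varphi),\qquad \tau=\det(X_+,X_-,[X_+,X_-]).$$

Since $X_\pm U_\pm=0$, we have $[X_+,X_-]=\big(0,\,D(U_++U_-)(U_+-U_-)\big)$. Therefore

$$\tau(0,x)=8\langle Dm\,h,h\rangle. \tag{2.2}$$

Call a subset of $\mathcal T$ *saturated* if it is a union of $+$-rays and also a union of $-$-rays. The interior of a saturated set is saturated, and so is each component of the interior. The *trace* of a set is its section at $t=0$.

**Lemma 2.2.** *The trace of an open saturated set is invariant under the flow of $h$.*

*Proof.* The map $g_t=(I+tu_-)^{-1}\circ(I+tu_+)$ preserves the complement of the trace, which is closed. Uniformly in $x$ we have $g_t(x)=x+2th(x)+O(t^2)$. So the $n$-th iterates of $g_{s/n}$ converge to the flow of $h$ at time $2s$, for every real $s$. ∎

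## 3. Polynomials vanishing on the graph of $G$

In this section $d=2$. A smooth function is *flat* at $p$ if its Taylor series at $p$ is zero. For $p\in\mathcal T$ let

$$I_p=\{P\in\mathbb C[t,y_1,y_2,z]:\ P(t,y,G(t,y))\text{ is flat at }p\}.$$

Formal power series form an integral domain, so $I_p$ is prime. It contains no nonzero polynomial in $(t,y)$ alone, so its height is at most one. Hence either $I_p=0$, or $I_p=(P)$ with $P$ real and irreducible over $\mathbb C$. It follows that the sets $E_P=\{p:I_p=(P)\}$ are closed in $\mathcal T$.

They are also saturated. Indeed, by (2.1), the substitution $y=x+tu_\pm(x)$ turns $P(t,y,G)$ into a finite sum $\sum c_j(x)t^j$. This is flat at $(t,x)$ exactly when all $c_j$ are flat at $x$.

The next lemma uses the nilpotent approximation and the Chow–Rashevskii theorem of sub-Riemannian geometry [9]. It is close in spirit to the separate algebraicity theorem of [12].

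**Lemma 3.1.** *If $\tau$ is not flat at $p$, then $I_p\neq0$, and $I_{p'}=I_p$ for all $p'$ near $p$.*

*Proof.* **Step 1.** Suppose first that $\tau(p)\ne0$. In the coordinates $(a,b,c)\mapsto e^{aX_+}e^{bX_-}e^{c[X_+,X_-]}p$ we have

$$X_+=\partial_a,\qquad X_-=\partial_b+a\partial_c+aY,$$

where the field $Y$ vanishes at the origin. Give $a,b,c$ the weights $1,1,2$. The term $aY$ does not lower weights.

Let $\deg P\le k$ and $f=P(t,y,G)$. Then $X_\pm^{k+1}f=0$. If $f$ is not flat at $p$, the part of lowest weight in its Taylor series is annihilated by $\partial_a^{k+1}$ and by $(\partial_b+a\partial_c)^{k+1}$. Both operators are homogeneous for the bidegrees $(1,0),(0,1),(1,1)$ of $a,b,c$. So they annihilate each bihomogeneous component of this part. A nonzero component has the form

$$a^ib^j\,\pi\big(c/(ab)\big),\qquad \deg\pi\le\min(i,j),$$

and has weight $i+j$.

The first equation says that the polynomial $\pi$ vanishes at $0$ to order at least $i-k$. In the coordinates $(a,b,c-ab)$ the second operator is $\partial_b^{k+1}$, so $\pi$ vanishes at $1$ to order at least $j-k$. Thus $i+j-2k\le\min(i,j)$, which gives $i+j\le4k$.

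Consequently $f$ is flat as soon as its coefficients of weight at most $4k$ vanish. These are at most $(4k+1)^3$ linear conditions on the $\binom{k+4}{4}$ coefficients of $P$. Taking $k$ large, we get $I_p=(P)\ne0$. By the Chow–Rashevskii theorem, the points reached from $p$ along broken rays fill a neighbourhood of $p$. They all belong to $E_P$.

**Step 2.** In general there are a direction $e$, an integer $j\geq0$ and a ball around $p$ on which $\partial_e^j\tau\ne0$. On each chord of the ball parallel to $e$, the function $\tau$ has finitely many zeros. By Step 1 and the closedness of the sets $E_P$, the ideal is nonzero and constant on each such chord.

Choose $p_1$ on the chord through $p$ with $\tau(p_1)\ne0$. The ideal is constant near $p_1$, and the chords passing near $p_1$ cover a neighbourhood of $p$. ∎

Call a smooth function $f$ on a connected open set *algebraic* if $R(\cdot,f)=0$ there for some nonzero polynomial $R$. Such functions are locally Nash functions. They are therefore real analytic, and are preserved by algebraic operations, differentiation, composition and local inversion [2, Sections 2.9 and 8.1].

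Steps 1–3 below follow B. Segre's classical alternative, quadric or scroll, for threefolds containing many lines; see [7]. Our additional information is that $\omega$ and $J$ are the trace and determinant of $Du$.

**Lemma 3.2.** *Let $\deg P\ge2$, and let $\mathcal W$ be a component of the interior of $E_P$. Then $\tau$ is algebraic on $\mathcal W$.*

*Proof.* The function $G$ is analytic on $\mathcal W$ and is not affine on any open subset of it. The trace $W$ of $\mathcal W$ is connected. If $u_+$ and $u_-$ are both algebraic on $W$, then $U_\pm$ and $\tau$ are algebraic on $\mathcal W$. Assume that one of them, denoted by $u$, is not algebraic. We shall show that $\tau=0$ on $\mathcal W$.

**Step 1. A three-dimensional family of lines.** For $x\in W$ the line

$$\ell(x):\ t\mapsto(t,\ x+tu(x),\ \omega(x)+tJ(x))$$

lies in $M=\{P=0\}$. Use $(x,u,\omega,J)\in\mathbb C^6$ as coordinates on lines. Since $u$ is not algebraic, the Zariski closure of $\ell(W)$ has an irreducible component $Z$ of dimension at least $3$. Let $W_0$ be the open set of $x\in W$ for which $\ell(x)$ lies on no other component. Then $\ell(W_0)$ is Zariski dense in $Z$.

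Since $P_z\notin(P)$, we can choose $x_0\in W_0$ so that $\ell(x_0)$ is a smooth point of $Z$ and $P_z\not\equiv0$ on the line $\ell(x_0)$. Near a point of the graph of $G$ where $P_z\neq0$, the real part of $M$ coincides with the graph. By analyticity, all real lines of $Z$ close to $\ell(x_0)$ lie in the graph for small $t$.

These lines are therefore determined by $(x,u)$. They form an analytic submanifold $V\subset\mathbb R^4$ of dimension $\dim Z$. It contains the graph of $u$ near $x_0$, so it projects submersively to the variable $x$.

For $p$ near $(0,x_0)$, the slopes of the lines of $V$ passing over $p$ form a manifold $V_p$ of dimension $\dim Z-2$. The quadratic form $D^2G(p)$ and the cubic form $D^3G(p)$ vanish at $(1,u')$ for all $u'\in V_p$. Since $D^2G\ne0$ on a dense set, $\dim Z=3$. After shrinking, the $V_p$ are arcs.

**Step 2. The arcs $V_p$ are straight.** Otherwise there is an open set on which $D^2G$ is nondegenerate and divides $D^3G$. The Maschke–Pick–Berwald theorem [10] states that a graph with these two properties lies in a quadric. Thus $\deg P=2$, and the projective closure $\overline M$ is a smooth quadric. Its lines form an irreducible threefold, in which $\ell(W_0)$ is then dense.

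Let $\tilde P(r,t,y,z)$ be the homogenization of $P$. Let $H=\{\tilde P_z=0\}$, which is the polar hyperplane of $o=(0:0:0:0:1)$. We have identically

$$\tilde P(r,\ t,\ rx+tu(x),\ r\omega(x)+tJ(x))=0.$$

At a point where $\ell(x)$ meets $H$, differentiation in $x$ gives $\tilde P_y\,(rI+tDu)=0$. If this matrix were invertible, then $\tilde P_y=0$, and differentiation in $r$ and $t$ would give $\tilde P_r=\tilde P_t=0$. This is impossible on a smooth quadric. So at this point

$$0=\det(rI+tDu)=r^2+tz.$$

By density, every line of $\overline M$ meets $H\cap\{r^2+tz=0\}$.

A general point of $\overline M\cap H$ lies on a line of $\overline M$ not contained in $H$. Hence $r^2+tz$ vanishes on $\overline M\cap H$. The form $\tilde P|_H$ has rank at least $3$, so it is irreducible, and $(r^2+tz)|_H$ is a nonzero multiple of it. Then $\overline M\cap H$ is singular at a point where $H$ meets the line $r=t=z=0$. But $H$ can be tangent to $\overline M$ only at its pole $o$, which is not on that line. This is a contradiction.

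**Step 3. $G$ is a ridge function of $y$.** The lines of $V$ over $p$ now sweep out a sector of a plane $\Pi_p$ through $p$. The function $G$ is affine on this sector, and by analyticity on $\Pi_p$ near $p$.

Work near a point where $D^2G$ has locally constant rank, necessarily $1$ or $2$. There the planes on which $D^2G$ vanishes form one continuous field, or two distinct ones. For $p'\in\Pi_p$ near $p$, the form $D^2G(p')$ vanishes on $\Pi_p$, so $\Pi_{p'}=\Pi_p$. We obtain a foliation by planes

$$\langle w(s),y\rangle=a(s)+tc(s),\qquad |w|=1,\quad w'=\kappa w^\perp,$$

on which $G=\alpha(s)+\beta(s)\langle w^\perp,y\rangle+\gamma(s)t$. An open part of $V$ is parametrized by $(s,\xi,\eta)$ through

$$x=aw+\xi w^\perp,\quad u=cw+\eta w^\perp,\quad \omega=\alpha+\beta\xi,\quad J=\gamma+\beta\eta .$$

Let $R(x,u)$ be the irreducible polynomial vanishing on $Z$. Differentiating $R=0$ in $\xi$, $\eta$ and $s$, we get

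$$R_x=\rho_1w,\qquad R_u=\rho_2w,\qquad \rho_1(a'-\kappa\xi)+\rho_2(c'-\kappa\eta)=0,$$

where $(\rho_1,\rho_2)\ne0$ at a general point. In particular $R_x$ and $R_u$ are linearly dependent on all of $Z$.

On $\ell(W_0)$ we also have $R_x+R_uDu=0$. So there $R_x=-\lambda R_u$, with $\lambda$ an eigenvalue of $Du$. Therefore

$$R_x\otimes R_x+\omega\,R_x\otimes R_u+J\,R_u\otimes R_u=0$$

on $\ell(W_0)$, and hence on $Z$. In our parameters this gives

$$(c'-\kappa\eta)^2-(\alpha+\beta\xi)(c'-\kappa\eta)(a'-\kappa\xi)+(\gamma+\beta\eta)(a'-\kappa\xi)^2=0 .$$

The coefficient of $\eta^2$ gives $\kappa=0$. If $a'=0$, then also $c'=0$, which is impossible for a foliation. So the coefficient of $\eta$ gives $\beta=0$. After a rotation, and by analyticity, $\partial_2G=0$ on $\mathcal W$.

**Step 4. Conclusion.** The first component $U$ of either field $U_\pm$ satisfies

$$G_{tt}+2G_{t1}U+G_{11}U^2=0.$$

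The coefficients are locally independent of $y_2$, and on a dense open set they are not all zero. Hence $\partial_2U=0$ on $\mathcal W$, and $\partial_2h_1=0$ on $W$.

Suppose that $h\not\equiv0$ on $W$. By Sard's theorem and Lemma 2.2, $W$ contains a nonconstant periodic orbit of $h$. Along it $\dot h_1=h_1\,\partial_1h_1$. The function $h_1=\dot x_1$ vanishes somewhere on the orbit, and therefore everywhere on it. The orbit then lies on a straight line, which is absurd. So $h=0$ on $W$, and $X_+=X_-$ on $\mathcal W$. ∎

**Theorem 3.3.** *If $\tau(p)\ne0$, then $G$ is affine near $p$.*

*Proof.* By Lemma 3.1, $p$ lies in a component $\mathcal W$ of the interior of some $E_P$. Suppose that $\deg P\ge2$. By Lemma 3.2, a nontrivial relation $R(t,y,\tau)=0$ holds on $\mathcal W\cap\{\tau\ne0\}$. Dividing by a power of $\tau$, we may assume that $R(t,y,0)\not\equiv0$.

Let $F$ be the closure of $\mathcal W\cap\{\tau\ne0\}$ in $\mathcal T$, and let $p'\in F$. The function $R(t,y,\tau)$ is flat at $p'$. If $\tau$ were flat there, the nonzero polynomial $R(t,y,0)$ would be flat as well. So $\tau$ is not flat at $p'$.

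It follows that $\{\tau\ne0\}$ is dense near $p'$. By Lemma 3.1, a neighbourhood of $p'$ lies in $\mathcal W$. Thus $F$ is open and closed, so $F=\mathcal T$. This is false, because $\tau=0$ for large $|y|$. ∎

Call $x\in\mathbb R^2$ *twisted* if $\tau\ne0$ at some point reached from $(0,x)$ by moving along a $-$-ray and then along a $+$-ray. The set $A$ is the trace of the open saturated set $\bigcup_{\deg P=1}\operatorname{int}E_P$. This gives the following.

**Corollary 3.4.** *The set $A$ contains all twisted points and is invariant under the flow of $h$.*

## 4. Characterization of level sets

We say that a set $\Gamma\subset\mathbb R^d$ has the *chord property* if

$$\langle v_+(x)-v_-(x'),\ x-x'\rangle=0\qquad\text{for all }x,x'\in\Gamma. \tag{4.1}$$

**Lemma 4.1.** *Let $d=2$ and $\nabla\varphi(x_0)\ne0$. If $x_0$ is not twisted, then the level curve of $\varphi$ through $x_0$ has the chord property near $x_0$.*

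*Proof.* Use the coordinates $(t,x)\mapsto(t,x+tu_+(x))$ on $\mathcal T$. Then $X_+=\partial_t$ and $X_-=\partial_t+\zeta(t,x)$, where $\zeta(0,x)=-2h(x)$. The equation $\tau=0$ means that $\partial_t\zeta$ is parallel to $\zeta$.

Near $(0,x_0)$, the $-$-ray through this point projects to an arc $\gamma$ in the $x$-plane. By assumption, the direction of $\zeta(t,x)$ is independent of small $t$ for $x\in\gamma$. It is tangent to $\gamma$ for one value of $t$, and hence for all of them. In particular, $\gamma$ is a level arc of $\varphi$.

The $-$-ray starting at $x'\in\gamma$ therefore stays over $\gamma$ and moves along it with nonzero speed. If $x,x'\in\gamma$ are close to $x_0$, it meets the $+$-ray starting at $x$. Thus $x-x'=t\,(u_-(x')-u_+(x))$ for some $t$, which implies (4.1). ∎

Now let $d\ge2$ be arbitrary. A point is *elliptic* if $\nabla\varphi\ne0$ there and $D^2\varphi$ is definite on $\nabla\varphi^\perp$. A *regular component* is a connected component of a level set of $\varphi$ which contains no critical point. It is a compact hypersurface, so it contains an elliptic point.

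**Lemma 4.2.** *(a) A set $\Gamma$ which affinely spans $\mathbb R^d$ has the chord property if and only if*

$$v_\pm=K\pm\nabla q\quad\text{and}\quad q=0\quad\text{on }\Gamma, \tag{4.2}$$

*where $K$ is rigid and $q$ is a polynomial of degree at most two. The pair $(K,q)$ is unique.*

*(b) Let $\Gamma$ be a connected, relatively open part of a level set of $\varphi$, with no critical point and at least one elliptic point. If the chord property holds near each elliptic point of $\Gamma$, then it holds on $\Gamma$.*

*Proof.* (a) Subtract the identities (4.1) for $d+1$ affinely independent points $x'$. This shows that $v_+(x)=B_+x+b_+$ on $\Gamma$. Similarly $v_-(x)=B_-x+b_-$ on $\Gamma$.

Taking differences in both variables of (4.1) gives $B_-=-B_+^\top$. Hence $v_\pm=K\pm\nabla q$ on $\Gamma$, with $K$ rigid and $\deg q\le 2$. For such fields the left side of (4.1) equals $2(q(x)-q(x'))$. This proves both implications, and uniqueness is clear.

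(b) Take the pair $(K,q)$ given by (a) near one elliptic point. The set of points of $\Gamma$ near which (4.2) holds with this pair is open. At a limit point $x\in\Gamma$ we have $q(x)=0$ and $\nabla q(x)=\nabla\varphi(x)\ne0$. By continuity, $D^2q$ and $D^2\varphi$ agree on the tangent space there.

The signature of $D^2q$ on the tangent space is the same at all smooth points of $\{q=0\}$, since it is determined by the signature of the homogenized form. So $x$ is elliptic. By uniqueness its own pair is $(K,q)$. The set is therefore also closed, and equals $\Gamma$. ∎

**Proposition 4.3.** *If all regular components have the chord property, then each component of $\{v_+\ne v_-\}$ is a shell on which (1.2) holds.*

*Proof.* A regular component has a neighbourhood foliated by regular components $\Gamma_s\subset\{\varphi=s\}$. Lemma 4.2 gives pairs $(K_s,q_s)$. They depend smoothly on $s$, by interpolation at $d+1$ points. Being compact, $\Gamma_s$ is the ellipsoid $\{q_s=0\}$.

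Differentiate $q_{\varphi(x)}(x)=0$ and use $\nabla q_s=\nabla\varphi$ on $\Gamma_s$. We get $\partial_sq_s=-1$ on $\Gamma_s$, so $\partial_sq_s+1$ is a multiple of $q_s$. Hence, modulo constants, all $q_s$ are multiples of one polynomial $q$ as in Definition 1.1. Thus $\varphi$ is a function of $q$, and (1.2) holds, in this neighbourhood.

By Sard's theorem, each component $O$ of $\{\nabla\varphi\ne0\}$ contains a regular component. Take the largest shell around it on which $\varphi$ is a function of $q$ with nonzero derivative. On a boundary ellipsoid we have $\nabla\varphi=a\nabla q$ with a constant $a$. If $a\ne0$, this ellipsoid is a regular component, and the shell can be enlarged. If $r_1=0$, the centre is a critical point. So $\nabla\varphi=0$ on the boundary of the shell, and the shell equals $O$. ∎

*Proof of sufficiency in Theorems 1.1 and 1.2.* Fix a line and one of the shells. Parametrize the line so that $q(x+s\theta)$ is even in $s$. Then $\langle\nabla q,\theta\rangle$ is odd in $s$, and $\langle K_r(x+s\theta),\theta\rangle$ does not depend on $s$. So $s\mapsto-s$ preserves the part of the line inside the shell, and exchanges $\langle v_+,\theta\rangle$ with $\langle v_-,\theta\rangle$ there. Summing over the shells gives (1.1). ∎

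*Proof of necessity in Theorem 1.2.* Through a point outside the convex hull of $\operatorname{supp}v_+$ passes an open set of lines missing this hull. Taking $g(s)=s^2$ in (1.1), we see that $v_-$ vanishes at such a point.

So the open set $\{\nabla\varphi\ne0\}$ lies in the hull and does not meet $A$. By Corollary 3.4 it contains no twisted point. Now apply Lemma 4.1, Lemma 4.2(b) and Proposition 4.3. ∎

# Fields in dimension three and higher

## 5. Affine patches in $\mathbb R^3$

Let $d=3$. We use the notation

$$\Omega=\operatorname{curl}v_\pm,\qquad N=D\Omega,\qquad \Sigma_\pm=\tfrac12(Dv_\pm+Dv_\pm^\top),\qquad C_\pm=\operatorname{cof}\Sigma_\pm .$$

We omit the sign in formulas valid for both fields. Equality of mixed derivatives gives

$$(\partial_a\Sigma)b-(\partial_b\Sigma)a=\tfrac12N^\top(a\times b). \tag{5.1}$$

On a plane $\Pi$ with unit normal $n$, and for $a\perp n$, the planar quantities are

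$$u=v\times n,\quad \omega=\langle\Omega,n\rangle,\quad J=\langle Cn,n\rangle+\tfrac14\omega^2,\quad \partial_au=\Sigma a\times n+\tfrac12\omega a .$$

Hence a connected open subset of $\Pi$ is an affine patch if and only if, on it, for all $a\perp n$,

$$\langle\partial_a^2\Omega,n\rangle=0,\qquad \partial_a\langle Cn,n\rangle=\det(\Sigma a,\,n,\,N^\top n). \tag{5.2}$$

Write $A^\Pi$ for the set $A$ of the plane $\Pi$. Let $\mathcal U$ be the interior of the set where (5.2) holds for all orthogonal pairs $a,n$. Then $\mathcal U\cap\Pi\subset A^\Pi$.

With $a=n\times b$, the equations (5.2) are homogeneous and polynomial in $n$. So if they hold for an open set of normals, they hold for all normals. This gives the following criterion.

$(*)$ *If $x\in A^\Pi$ for all pairs $x\in\Pi$ close to a pair $x_0\in\Pi_0$, then $x_0\in\mathcal U$.*

Being twisted is an open condition on $(x,\Pi)$. By Corollary 3.4 and $(*)$, **a point which is twisted in some plane belongs to $\mathcal U$.**

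**Lemma 5.1.** *A regular component $\Gamma$ is either contained in $\mathcal U$ or disjoint from it.*

*Proof.* It suffices to show that $\Gamma\cap\mathcal U$ is closed. Let $x_0$ be a limit point, and take $x_1\in\Gamma\cap\mathcal U$ close to it. The plane through $x_0$ and $x_1$ parallel to $\nabla\varphi(x_0)$ cuts $\Gamma$ transversally along an arc joining these points.

So the flow of $h$ in this plane carries $x_0$ into $\mathcal U$ in finite time. The same is true for all nearby pairs $(x,\Pi)$. By Corollary 3.4 and $(*)$, $x_0\in\mathcal U$. ∎

**Theorem 5.2.** *A regular component $\Gamma\subset\mathcal U$ has the chord property.*

*Proof.* We work on the component $\mathcal U'$ of $\mathcal U$ containing $\Gamma$. Since $\Gamma$ is a closed connected surface, $\nabla\varphi/|\nabla\varphi|$ maps it onto the whole unit sphere.

**Step 1. $N$ is constant, of rank at most one.** By the first equation in (5.2), $\partial_a^2\Omega$ is parallel to $a$. Hence $\partial_a^2\Omega=\langle l,a\rangle a$ for a vector $l=l(x)$. Polarization gives $0=\partial_a\operatorname{div}\Omega=2\langle l,a\rangle$. So $N$ is constant, and $\operatorname{tr}N=0$.

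The difference of the two sides of the second equation is linear in $a$ and quadratic in $n$, and it vanishes when $a\perp n$. It therefore equals $\langle a,n\rangle\langle k,n\rangle$ for a vector $k=k(x)$.

Apply $\sum_i\partial_{a_i}\partial_{n_i}$. The right side of the equation gives $\sum\varepsilon_{jml}(\Sigma N)_{lm}n_j$. The left side gives $2\langle\operatorname{div}C,n\rangle$. This is the same expression, because

$$C_{ij}=\tfrac12\sum\varepsilon_{ikp}\,\varepsilon_{jml}\,\Sigma_{km}\Sigma_{pl},\qquad \sum_{i,k}\varepsilon_{pik}\,\partial_i\Sigma_{km}=\tfrac12N_{pm}.$$

The product $\langle a,n\rangle\langle k,n\rangle$ gives $4\langle k,n\rangle$. Hence $k=0$, and

$$\partial_a\langle Cn,n\rangle=\det(\Sigma a,\,n,\,N^\top n)\qquad\text{for all }a,n. \tag{5.3}$$

Also, by (2.1), $J_\pm-\langle u_\pm,\nabla\omega\rangle=G_t(0,\cdot)$ does not depend on the sign. This means that

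$$\langle(C_+-C_-)n,n\rangle=2\det(\nabla\varphi,\,n,\,N^\top n). \tag{5.4}$$

Differentiate (5.3) in a direction $b$, antisymmetrize in $a$ and $b$, and use (5.1). We get $\det(N^\top p,\,n,\,N^\top n)=0$ for all $p,n$. If $\operatorname{rank}N=3$, every $n$ is an eigenvector of $N^\top$, which contradicts $\operatorname{tr}N=0$. If $\operatorname{rank}N=2$, the identity fails for $n$ outside the range and the kernel of $N^\top$. So $\operatorname{rank}N\le1$.

**Step 2. $N=0$.** Suppose that $N=re^\top\ne0$. Then $r\perp e$, and the right sides of (5.3) and (5.4) become

$$\langle r,n\rangle\det(e,\Sigma a,n)\qquad\text{and}\qquad 2\langle r,n\rangle\langle e\times\nabla\varphi,n\rangle .$$

We first show that $\det\Sigma=0$ everywhere. At a point where $\Sigma$ is invertible, put $f=\Sigma^{-1}e$. Differentiating $C=(\det\Sigma)\Sigma^{-1}$ and using (5.3), we obtain

$$\langle(\partial_a\Sigma)c,c\rangle=(\partial_a\log|\det\Sigma|)\,\langle\Sigma c,c\rangle-\langle\Sigma r,c\rangle\det(f,a,c).$$

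Extend everything multilinearly to complex vectors. Let $\langle\Sigma c,c\rangle=0$ with $c\neq0$, and choose $a$ with $a\times c=\Sigma c$. Then $\langle\Sigma a,c\rangle=0$. The last formula and its polarization give

$$\langle(\partial_a\Sigma)c-(\partial_c\Sigma)a,\ c\rangle=-\tfrac32\langle\Sigma r,c\rangle\langle e,c\rangle .$$

By (5.1), the left side equals $\frac12\langle\Sigma r,c\rangle\langle e,c\rangle$. So a product of two nonzero linear forms vanishes on a nondegenerate complex quadratic cone, which is impossible.

Thus $C_+$ and $C_-$ have rank at most one. By (5.3) and (5.4), their restrictions to $r^\perp$ are equal to one constant form $C_0$. There are two cases.

- Suppose $C_0=0$. Then both forms are multiples of $\langle r,n\rangle^2$, so $e\times\nabla\varphi$ is always parallel to $r$. This fails at a point of $\Gamma$ where $\nabla\varphi$ is parallel to $r$.
- Suppose $C_0\ne0$. Then $\langle C_\pm n,n\rangle=\epsilon\langle z+\mu_\pm r,n\rangle^2$, with a fixed sign $\epsilon$ and a fixed nonzero $z\perp r$. The difference of these forms is never a nonzero multiple of $\langle r,n\rangle^2$. This contradicts (5.4) at a point of $\Gamma$ where $\nabla\varphi$ is parallel to $e\times r$.

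So $N=0$. By (5.3) and (5.4), $C_+=C_-=C$ is constant.

**Step 3. The case $C\neq0$.** Note that $\Sigma_+-\Sigma_-=2D^2\varphi$, and that $\partial_z\varphi$ is nonconstant on $\Gamma$ for every $z\ne0$.

If $\det C=0$, then $\Sigma_\pm C=0$. A nonzero column $z$ of $C$ then satisfies $D^2\varphi\,z=0$, which is impossible.

So $\det C\ne0$. Now $\Sigma_\pm=(\det\Sigma_\pm)C^{-1}$ and $(\det\Sigma_\pm)^2=\det C$. The matrices $\Sigma_\pm$ are therefore constant, and either equal or opposite. They cannot be equal. Hence $m$ is rigid and $\varphi$ is a quadratic polynomial on $\mathcal U'$, and (4.2) holds on $\Gamma$.

**Step 4. The case $C=0$ does not occur.** In this case $\operatorname{rank}\Sigma_\pm\le1$. Take an elliptic point $x_0\in\Gamma$, and let $T=\nabla\varphi(x_0)^\perp$. The form $\Sigma_+-\Sigma_-$ is definite on $T$. So at $x_0$ we have

$$\Sigma_\pm=\mu_\pm\,e_\pm e_\pm^\top,\qquad \mu_\pm\ne0,\quad |e_\pm|=1,$$

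and the linear forms $\langle e_\pm,\cdot\rangle$ are independent on $T$. Let $[x_0,x_1)$ be the maximal segment in the direction $z=e_+\times e_-$ on which we stay in $\mathcal U'$ and both $\Sigma_\pm$ are nonzero.

Since $N=0$, each $\Sigma_\pm$ is locally a Hessian. If a Hessian has constant rank one, the gradient is locally constant on the planes of a foliation $\langle e(\sigma),x\rangle=p(\sigma)$, with the kernels as tangent spaces [4]. Here $\nabla\sigma=e/(p'-\langle e',x\rangle)$. Consequently, along our segment, $e_\pm$ are constant and $1/\mu_\pm$ are affine.

In particular $D^2\varphi\,z=0$ on the segment, so $\nabla\varphi$ is constant and nonzero on it. Since $\varphi$ has compact support, the segment is bounded. It follows that $\mu_\pm\ne0$ at $x_1$ as well.

Hence $\Sigma_++\Sigma_-$ does not vanish on $T=\nabla\varphi(x_1)^\perp$. Choose $a\in T$ with $\langle Dm(x_1)a,a\rangle\ne0$. By (2.2), $x_1$ is twisted in the plane through $x_1$ spanned by $a$ and $\nabla\varphi(x_1)$. So $x_1\in\mathcal U$, and thus $x_1\in\mathcal U'$. This contradicts the maximality of the segment. ∎

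## 6. Uniqueness property

*Proof of necessity in Theorem 1.1.* By Proposition 4.3 and Lemma 4.2(b), it suffices to prove the chord property near an elliptic point $x_0$ of a regular component $\Gamma$.

Near $x_0$, the hypersurface $\Gamma$ is a graph over a ball in its tangent space, and all its points are elliptic. Let $x,x'$ be two points of this piece. The two-dimensional plane $\Pi$ through them parallel to $\nabla\varphi(x_0)$ cuts the piece transversally in an arc $\gamma$. This arc contains $x$ and $x'$, and consists of elliptic points of $\varphi|_\Pi$.

Let $d=3$. By Lemma 5.1 and Theorem 5.2, we may assume that $\Gamma\cap\mathcal U=\emptyset$. Then no point of $\gamma$ is twisted in $\Pi$. Lemmas 4.1 and 4.2(b), applied in $\Pi$, give (4.1) for $x,x'$. This proves the theorem for $d=3$.

Let $d>3$. Apply the case just proved to a three-dimensional affine subspace $E\supset\Pi$. Along $\gamma$, the function $\varphi|_E$ is constant and its gradient is nonzero. So $\gamma$ lies on a single ellipsoid of a single shell in $E$. Now (1.2) gives (4.1). ∎

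**Corollary 6.1.** *Let $d\ge3$, and compare fields within $C_c^\infty(\mathbb R^d,\mathbb R^d)$.*

1. *A field is determined by its spectra unless it agrees with an affine map on some ellipsoid bounding a domain and has nonzero flux through that ellipsoid. In particular, a divergence-free field is determined among all fields, compressible or not.*
2. *For $f\in C_c^\infty(\mathbb R^d)$, we have $\nabla f\sim-\nabla f$ if and only if each component of $\{\nabla f\ne0\}$ is a shell on which $f$ is a function of $q$.*

*Proof.* The field (1.2) is affine on $\{q=r\}$. A rigid field has zero flux through this ellipsoid. The field $a(r)\nabla q$ has nonzero flux, because $a(r)\ne0$ where $v_+\ne v_-$. This proves the first statement. The second is Theorem 1.1 with $m=0$. ∎

The second statement says exactly when the full spectra fail to fix the global sign left open in [6].

**Corollary 6.2.** *Let $v_+\in C_c^\infty(\mathbb R^2,\mathbb R^2)$ be supported in a convex body and real analytic in its interior. Then the equivalence of Theorem 1.1 holds for every $v_-\in C_c^\infty(\mathbb R^2,\mathbb R^2)$.*

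*Proof.* Suppose that the body contains an affine patch. By analyticity, $\omega$ is affine in the whole body. It vanishes on the boundary, so $\omega=0$. In the same way $J=0$.

Thus $v_+=\nabla f$ with $f\in C_c^\infty$ and $\det D^2f=0$. By Sard's theorem the range of $\nabla f$ has measure zero. For $f\ne0$ this range contains a disc. Hence $v_+=0$, and its support is empty. So Theorem 1.2 applies in all cases. ∎

## 7. Discussion

Theorem 1.1 answers the uniqueness question for smooth, compactly supported fields in all dimensions $d\ge3$.

In the plane, fields with an affine patch inside the convex hull of their support are not covered. On such a patch, (2.1) reduces to an equation of Monge–Ampère type with many local solutions, for instance $\nabla f$ with $\det D^2f=1$. We do not know whether these can be glued into a smooth ambiguity other than (1.2). The proofs also use the complete spectra on all lines, and they give no stability estimate.

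## References

1. F. Andersson, *The Doppler moment transform in Doppler tomography*, Inverse Problems 21 (2005), 1249–1274.
2. J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
3. K. Dziedziul, S. Kryzhevich, P. Wieczyński, *Mercer kernel machines from a ridge function perspective*, arXiv:2307.11925.
4. P. Hartman, L. Nirenberg, *On spherical image maps whose Jacobians do not change sign*, Amer. J. Math. 81 (1959), 901–920.
5. V. Ya. Lin, A. Pinkus, *Fundamentality of ridge functions*, J. Approx. Theory 75 (1993), 295–311.
6. W. R. B. Lionheart, *Histogram tomography*, Math. Eng. 2 (2020), 55–74; arXiv:1809.10446.
7. E. Mezzetti, D. Portelli, *On threefolds covered by lines*, arXiv:math/0003213.
8. R. K. Mishra, *Full reconstruction of a vector field from restricted Doppler and first integral moment transforms in $\mathbb R^n$*, arXiv:1908.10984.
9. R. Montgomery, *A Tour of Subriemannian Geometries, Their Geodesics and Applications*, Amer. Math. Soc., 2002.
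10. K. Nomizu, T. Sasaki, *Affine Differential Geometry*, Cambridge Univ. Press, 1994.
11. T. Schuster, *20 years of imaging in vector field tomography: a review*, in: Mathematical Methods in Biomedical Imaging and Intensity-Modulated Radiation Therapy, Edizioni della Normale, 2008.
12. R. Sharipov, A. Sukhov, *On CR mappings between algebraic Cauchy–Riemann manifolds and separate algebraicity for holomorphic functions*, Trans. Amer. Math. Soc. 348 (1996), 767–780.
13. G. Sparr, K. Stråhlén, K. Lindström, H. W. Persson, *Doppler tomography for vector fields*, Inverse Problems 11 (1995), 1051–1061.
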